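# A Short Consistency Proof for Model Selection by State Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting a Markov Decision Process (MDP) to a time series starts with deciding which observations count as the same state. Hallak, Di-Castro and Mannor proposed to choose among candidate state spaces by testing whether states can be aggregated. Their main theorem says that this rule is weakly consistent for any finite set of candidates containing the correct model, provided that model has no aliased states.

We give a short, complete proof. It uses one second moment estimate and the fact that an intersection of invariant subspaces is invariant. It needs no exponential inequality and no case analysis of how the candidates overlap, and the rewards need only have finite variance. We also recover the result for nested candidates and the failure of penalized likelihood.

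**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov Processes

**Keywords:** State Aggregation, Bisimulation, Model Selection, Consistency

## 1. INTRODUCTION

The states of a decision problem are seldom recorded in its data. An analyst typically has one trajectory of observations and several proposals for grouping them. A proposal may separate observations that behave alike, confuse observations that behave differently, or do both.

Hallak, Di-Castro and Mannor [6] showed that penalized likelihood can prefer a wrong proposal, and introduced aggregation tests in its place. They state the consistency of these tests first for nested candidates and then for arbitrary ones. The latter result, their Theorem 3, is our main subject.

Our proof rests on one observation: *starting from a refinement of the correct model, the tests accept exactly those merges that lead to another refinement of the correct model*, with probability tending to one. This fact settles every comparison between the correct model and a competitor. We never have to study the empirical dynamics of a model that confuses two true states.

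Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 treats penalized likelihood and is not used later. Section 5 proves the observation and the nested case, Section 6 deduces the main theorem, and Section 7 concludes. Theorems 1–3 are numbered as in [6], and no result of that paper is assumed.

## 2. SETUP

**Definition 1.** An *MDP* has finite sets of states and actions. At time $t$ the state $s_t$ emits an observation $o_t\sim Q(\cdot|s_t)$, and an action $u_t$ is taken. A reward $r_t$ of finite variance is then drawn from a law determined by $(s_t,u_t)$, and the next state is drawn from $P(\cdot|s_t,u_t)$. Each of these is the conditional law given everything drawn earlier.

The data are $(o_t,u_t,r_t)_{t\le T}$. We keep the three standing assumptions of [6].

**Assumption 1.** Almost surely, every state-action pair is visited infinitely often.

**Assumption 2.** Actions are drawn from a fixed policy $\pi(\cdot|s_t)$.

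**Assumption 3.** The observation determines the state.

**Definition 2.** A *model* is a finite measurable partition of the observation space. The *correct model* $F^*$ groups observations by their state. We write $G\preceq F$ if $G$ refines $F$, and $F\times G$ for the partition into intersections of their blocks.

We are given finitely many candidate models, one of which is $F^*$. Intersect the blocks of all the candidates, and discard the intersections that are null under every $Q(\cdot|s)$, since these are never observed. This leaves a finite set $X$ of *cells*. From now on a model is a partition of $X$, and candidates giving the same partition are identified. Let $x_t$ be the cell containing $o_t$, and let $s(x)$ be the state that emits the cell $x$.

**Definition 3.** A selection rule is *weakly consistent* if it returns $F^*$ with probability tending to one as $T\to\infty$.

We record two consequences of the setup. Let $V(F)$ be the space of real functions on $X$ that are constant on each block of $F$. For an action $u$ and a function $f:X\to\mathbb R$, put

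$$\rho_u(x)=\mathbb E[r_t\mid x_t=x,u_t=u],\qquad (P_uf)(x)=\mathbb E[f(x_{t+1})\mid x_t=x,u_t=u].$$

Both depend on $x$ only through $s(x)$. That is,

$$\rho_u\in V(F^*)\quad\text{and}\quad P_uf\in V(F^*)\qquad\text{for all }u,f. \tag{1}$$

Next, $(x_t,u_t)$ is a finite Markov chain, which moves from $(x,u)$ to $(x',u')$ with probability
$$P(s(x')|s(x),u)\,Q(x'|s(x'))\,\pi(u'|s(x')).$$
The middle factor is positive, so Assumption 1 makes this chain irreducible. In a finite irreducible chain, the fraction of time spent at each state converges almost surely to a positive constant [12, Theorem 1.10.2]. Hence, for every nonempty $a\subseteq X$ and every $u$, the count $N_{a,u}=\#\{t<T:x_t\in a,\ u_t=u\}$ satisfies

$$\liminf_{T\to\infty}N_{a,u}/T>0\quad\text{almost surely.} \tag{2}$$

Assumptions 1 and 2 enter the consistency proofs only through (2).

**Example 1.** There is one action, and the states are independent, uniform on $\{0,\frac12,1\}$ and directly observed. The reward in state $s$ is Bernoulli with mean $s$. The candidates are $F^*$ and the model with a single block.

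## 3. PREVIOUS WORK

The framework, the selection rules and the three theorems are due to Hallak et al. [6]. They attribute the nested theorem to Hoeffding's inequality and omit its proof. For arbitrary candidates they sketch an examination of the possible nesting relations, together with an argument by contradiction to show that no candidate lies above the correct one. We know of no complete published proof. Here Lemma 2 does the work of the Hoeffding argument, Lemma 1 resolves the step they single out as the main difficulty, and the examination of cases disappears.

The ingredients are classical. Stability, defined below, is the lumpability of Kemeny and Snell [8] with actions and rewards added. It is also the bisimulation of Larsen and Skou [9], as adapted to MDPs by Givan et al. [4]. Its formulation by invariant subspaces appears, for example, in [1, 11]. The closure of bisimulations under joins, which drives Lemma 1, is standard [4]. Our use of function spaces to express it is close to the use of $\sigma$-algebras by Danos et al. [3]. The martingale treatment of inference for Markov chains is also standard [2]. Our contribution is the reduction of the consistency theorem to these elementary facts, which we prove in the form needed.

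Other work on selecting state representations gives different guarantees. Hutter and Sunehag [5] study penalized likelihood for sequence prediction, and Maillard et al. [10] bound online regret. Jiang et al. [7] use hypothesis tests to obtain a finite sample loss bound under assumptions on the candidates.

## 4. FAILURE OF PENALIZED LIKELIHOOD

Let $L_F(T)$ be the maximized likelihood of the sequence of $F$-blocks and rewards, and let $d_F$ be the number of parameters. The criteria in question minimize

$$d_F\,f(T)-\log L_F(T),\qquad f(T)=o(T). \tag{3}$$

As observed in [6], a coarse model can win simply by having fewer transitions to account for. Example 1 shows this with crude bounds.

**Theorem 1.** *No criterion of the form (3) is weakly consistent for all MDPs.*

*Proof.* In Example 1, the single-block model has likelihood at least $2^{-T}$, because it can describe the rewards as fair coin tosses. The fitted transition probabilities of $F^*$ are empirical frequencies, which tend to $1/3$ almost surely. Thus eventually $L_{F^*}(T)\le(2/5)^{T-1}$. The wrong model gains at least $T\log(5/4)-O(1)$ in log-likelihood, and the penalties differ by $o(T)$. □

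In the counterexample of [6], two states of the correct model are aliased in the sense defined next. In Example 1 all mean rewards differ, so likelihood fails even under the hypotheses of Theorems 2 and 3.

## 5. AGGREGATION TESTS

**Definition 4.** A *merge* of a model $G$ is obtained by uniting one group of its blocks and leaving the others unchanged.

This is the operation in [6, Definition 6]. In the bisimulation literature one may unite several groups simultaneously, so that every coarsening is a merge. All statements and proofs below hold under either convention, provided it is used throughout.

**Definition 5.** A model $F$ is *stable* if $\rho_u\in V(F)$ and $P_uV(F)\subseteq V(F)$ for every $u$. The correct model *has no aliased states* if its only stable merge is $F^*$ itself.

The indicators $\mathbf 1_B$ of the blocks $B\in F$ span $V(F)$. So stability says that cells in a common block have the same mean reward and the same probability of entering each block, under every action. For a merge of $F^*$, these are the aliasing conditions of [6], with rewards compared through their means as in that paper's tests. Section 6 explains why means are the appropriate reading.

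**Lemma 1.** *Suppose $F^*$ has no aliased states, $G\preceq F^*$, and $F$ is a merge of $G$. Then $F$ is stable if and only if $F\preceq F^*$.*

*Proof.* If $F\preceq F^*$, then $V(F^*)\subseteq V(F)$, so $F$ is stable by (1).

Conversely, let $F$ be stable. Glue together overlapping blocks of $F$ and $F^*$ to obtain their finest common coarsening $J$. Then
$$V(J)=V(F)\cap V(F^*).$$
Both spaces on the right contain every $\rho_u$ and are invariant under every $P_u$, so $J$ is stable. Also, $J$ is a merge of $F^*$, since the unchanged blocks of $G$ lie inside blocks of $F^*$ and glue nothing together. Hence $J=F^*$, and so $F\preceq F^*$. □

We now turn to the data. For $a\subseteq X$, let $\hat r(a,u)$ and $\hat p(B|a,u)$ be the averages of $r_t$ and $\mathbf 1_B(x_{t+1})$ over the times counted by $N_{a,u}$. Empty averages may be given any value.

**Definition 6.** A merge $F$ of $G$ is *accepted* if

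$$|\hat r(a,u)-\hat r(b,u)|<\epsilon_T\quad\text{and}\quad|\hat p(B|a,u)-\hat p(B|b,u)|<\epsilon_T$$

for every action $u$, every $B\in F$, and all $a,b\in G$ lying in a common block of $F$. Each comparison may have its own tolerance, subject to

$$\epsilon_T\to0,\qquad \epsilon_T\sqrt T\to\infty. \tag{4}$$

These are the three tests of [6, Eq. (3)]: one for the unchanged blocks $B$, one for the united block, and one for the rewards.

**Lemma 2.** *With probability tending to one, the following holds for all $G\preceq F^*$: a merge of $G$ is accepted if and only if it is stable.*

*Proof.* Fix $G\preceq F^*$, a merge $F$ and an action $u$. Let $(y_t,g)$ be either $(r_t,\rho_u)$ or $(\mathbf 1_B(x_{t+1}),P_u\mathbf 1_B)$ with $B\in F$. By (1), $g$ has a constant value $g(a)$ on each block $a\in G$. The corresponding empirical average $\hat g(a)$ satisfies

$$N_{a,u}\,\big(\hat g(a)-g(a)\big)=\sum_{t<T}\mathbf 1\{x_t\in a,\ u_t=u\}\,\big(y_t-g(a)\big).$$

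The $t$-th summand has mean zero given the history up to $u_t$, and that history determines the earlier summands. The summands are therefore orthogonal. Their variances are bounded, so the sum has second moment $O(T)$. By Chebyshev's inequality and (2), $\sqrt T\,(\hat g(a)-g(a))$ is bounded in probability.

It follows from (4) that the probability of $|\hat g(a)-\hat g(b)|<\epsilon_T$ tends to one if $g(a)=g(b)$, and to zero otherwise. Stability of $F$ means exactly that $g(a)=g(b)$ in every comparison of Definition 6. There are finitely many models and comparisons, so a union bound finishes the proof. □

Suppose now that $F^*$ has no aliased states, and let $E_T$ be the event in Lemma 2. The two lemmas give the observation from the introduction:

$$\text{on }E_T,\ \text{a merge }F\text{ of any }G\preceq F^*\text{ is accepted}\iff F\preceq F^*. \tag{5}$$

Consider distinct nested candidates $F_K\preceq\dots\preceq F_1$, where $F_{i-1}$ is a merge of $F_i$. The *nested selector* of [6] returns $F_i$ for the largest $i$ at which this merge is rejected, or $F_1$ if none is rejected.

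**Theorem 2.** *Under Assumptions 1–3 and (4), if $F^*$ has no aliased states, then the nested selector is weakly consistent.*

*Proof.* Let $F^*=F_j$. On $E_T$, (5) shows that the merge at every $i>j$ is accepted and, if $j>1$, that the merge at $j$ is rejected. □

## 6. ARBITRARY SETS OF CANDIDATES

Candidates that are not nested are compared through their product. The following are Definitions 7–9 of [6] in our notation.

**Definition 7.** Write $G\to F$ if $F$ can be reached from $G$ by a possibly empty sequence of accepted merges. The *fixed aggregation relation* is

$$F<F'\quad\iff\quad F\times F'\to F'\ \text{ and }\ F'\not\to F.$$

The *fixed aggregation selector* returns a maximum of the candidates under $<$.

The next theorem applies whether "maximum" means a candidate above all others or a candidate below none.

**Theorem 3.** *Suppose Assumptions 1–3 and (4) hold, and $F^*$ has no aliased states. Take any finite set of candidates containing $F^*$. With probability tending to one, every candidate $F\ne F^*$ satisfies $F<F^*$, and none satisfies $F^*<F$. In particular, the fixed aggregation selector is weakly consistent.*

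*Proof.* Work on $E_T$. For every $G\preceq F^*$ and every model $F$,

$$G\to F\quad\iff\quad G\preceq F\preceq F^*. \tag{6}$$

Indeed, by (5), accepted merges starting from $G$ never leave the refinements of $F^*$. Conversely, if $G\preceq F\preceq F^*$, we can form the blocks of $F$ one at a time, and each step is accepted by (5).

Let $F\ne F^*$. By (6), $F\times F^*\to F^*$ and $F^*\not\to F$. Hence $F<F^*$.

The relation $F^*<F$ requires both $F\times F^*\to F$ and $F\not\to F^*$. By (6), the first condition gives $F\preceq F^*$. Applying (6) again gives $F\to F^*$, so the second condition fails. □

We close with three remarks on the scope of the theorem.

**Aliasing and reward laws.** The hypothesis on $F^*$ cannot be weakened. If $F\ne F^*$ is a stable merge of $F^*$, then $F^*\to F$ on $E_T$, and the selector chooses $F$ from the pair $\{F,F^*\}$.

This matters because [6] defines aliasing through reward laws but tests only their means. Two states with identical transitions and with rewards $\mathcal N(0,1)$ and $\mathcal N(0,2)$ would be merged by those tests. The hypothesis must therefore be read in terms of means, as in Definition 5.

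If laws are used in both the hypothesis and the tests, our proof still applies. In Definition 5, replace $\rho_u$ by the functions $x\mapsto\mathbb P(r_t\le c\mid x_t=x,u_t=u)$ for $c\in\mathbb R$. In Definition 6 and Lemma 2, replace $r_t$ by the function $c\mapsto\mathbf 1\{r_t\le c\}$, and measure differences in $L^2$ of the standard Gaussian measure. This norm separates distribution functions, and the orthogonality argument is unchanged.

**Reward tails.** No tail condition is stated in [6], although Hoeffding's inequality calls for bounded or sub-Gaussian rewards. Finite variance covers both, and some condition is necessary. To see this, split a single true state into two equally likely cells, and let the rewards have a symmetric $3/2$-stable law. The two empirical means differ on the scale $T^{-1/3}$. The admissible tolerance $T^{-2/5}$ then rejects the correct merge with probability tending to one.

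**Computation.** The proof does not require $<$ to be transitive among the wrong candidates. It also justifies the single pass suggested in [6], in which the current choice is replaced whenever the next candidate lies above it. On $E_T$, the correct model is taken as soon as it is reached and is never replaced.

## 7. CONCLUSIONS

Selection by aggregation is consistent for two reasons. On refinements of the correct model, the tests detect stability, by a second moment bound. In the absence of aliased states, a stable merge of such a refinement is again a refinement, by intersecting two invariant subspaces. The theorems for nested and for arbitrary candidates both follow directly from these two facts.
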